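# A short proof of asymptotically optimal regret in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone (2025) showed that a single learning algorithm can have regret $K(M)\log T+o(\log T)$ on every communicating Markov decision process $M$, where $K(M)$ is the constant of the regret lower bound. We give a short, self-contained proof of this result with a different algorithm. The original algorithm estimates $K(M)$ and an optimizer from data, and much of its analysis deals with their discontinuity. Ours computes neither. It runs short tests of optimality, each chosen to perform best on the empirical model among the tests that are valid for all models. It then plays each policy for a time exponential in the evidence collected in its favor. The proof covers every product space of models with finitely many reward values, which includes the spaces of the original theorem.

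## 1 Introduction

A learner collects rewards $R_1,R_2,\dots$ along a single trajectory of an unknown Markov decision process $M$. It cannot restart the process and does not know when it will be evaluated. After $T$ steps, it is compared to the optimal gain $g^*$ through the **expected regret**

$$\mathrm{Reg}(T):=\mathbb E\Big[Tg^*-\sum_{t=1}^T R_t\Big].\tag{1}$$

We study the growth of (1) for fixed $M$ as $T\to\infty$. The exact rate was found for bandits by Lai and Robbins (1985), and under recurrence assumptions by Agrawal et al. (1989), Burnetas and Katehakis (1997) and Graves and Lai (1997). For **communicating** models, Jaksch et al. (2010) obtained logarithmic regret, and Boone and Maillard (2025) proved a lower bound with an explicit constant $K(M)$. Boone (2025, Theorem 7) then showed that one algorithm satisfies

$$\mathrm{Reg}(T)\le K(M)\log T+o(\log T)\tag{2}$$

for all communicating $M$ and all initial states. To our knowledge, this is the only proof of (2). It regularizes the discontinuous function $K$ with three parameters, quantifies the continuity of the regularized optimizer, and shows that the visit counts of an algorithm called `ECoE*` track that optimizer.

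In this paper, we prove (2) without any of these steps. The constant is the same, the horizon is unknown, optimal policies need not be unique, and the assumption on the space of models is weaker. The algorithm is different, and we make no claim about `ECoE*` itself. Both algorithms ignore the computational cost of the optimization problems they solve.

The proof has three parts.

1. For a *known* model $M$, there is a test that certifies its optimal policies at cost about $K(M)\ell$, and that errs with probability at most $e^{-\ell}$ in *every* model (Section 3).
2. The performance of a test of bounded length is Lipschitz in the model. Hence the best valid test for a good estimate of $M$ is essentially as cheap (Section 4).
3. Each passed test multiplies the time for which a policy can safely be played by about $e^{\ell}$. Reaching time $T$ therefore costs about $K(M)\log T$ (Section 5).

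**Origin of the ideas.** Choosing the experiment that is best for the current estimate goes back to Chernoff (1959). Verification that is always correct, and cheap when a guess is right, appears in Karnin (2016). The closest algorithm is that of Dong and Ma (2022), which builds on Lattimore and Szepesvári (2017). It estimates, tests and commits, but it assumes independent rounds, a known horizon and a unique optimal decision, and it solves the lower bound program at the estimate. For bandits, Yang et al. (2024) relate the cost of certifying the best arm to the regret constant.

Three ingredients come from Boone and Maillard (2025) and Boone (2025): over-sampling all optimal pairs, tolerating near-optimality while keeping track of supports, and splicing two models along the optimal pairs. We also use the typical-set proof of the Chernoff–Stein lemma (Cover and Thomas, 2006), the simulation lemma (Kearns and Singh, 2002), and products of e-values (Ramdas et al., 2023). E-values were recently used to obtain optimal bandit regret in arXiv:2612.15875.

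## 2 Preliminaries

This section fixes the setting and lists the textbook facts on which the proof relies.

**General notations.** We write $\langle\mu,f\rangle:=\sum_z\mu(z)f(z)$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Constants in $O(\cdot)$ may depend on the true model and on fixed parameters such as $\kappa$ and $\eta$. They never depend on $\ell$, $k$, $T$, the test, the estimate or the initial state.

### 2.1 Models, policies and gaps

Fix a finite state space $\mathcal S$, a finite set $\mathcal Z$ of state-action pairs, and a finite set of rewards $\mathcal R\subseteq[0,1]$. Playing the pair $Z_t$ produces an **outcome** $Y_t=(R_t,S_{t+1})$ in $\mathcal Y:=\mathcal R\times\mathcal S$. A **model** $M$ specifies the law $M(z)=M(\cdot|z)$ of the outcome of every pair $z$. Its mean reward is $r(z)$ and its next-state law is $p(z)$. We set

$$\|M-M'\|:=\max_{z,y}|M(y|z)-M'(y|z)|,$$

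and write $M\ll M'$ if $M(y|z)>0$ implies $M'(y|z)>0$.

**Policies** are stationary and possibly randomized, and $\Pi$ is the finite set of deterministic ones. The **gain** $g^\pi(M)\in\mathbb R^{\mathcal S}$ is the long-run average reward of $\pi$. A policy is **optimal** if its gain is maximal from every state. The set $\Pi^*(M)$ of deterministic optimal policies is non-empty. A pair is **optimal** if it is recurrent under some optimal policy, and $\mathcal Z^{**}(M)$ is the set of optimal pairs.

A model is **communicating** if every fully supported policy induces an irreducible chain. The optimal gain is then a constant $g^*$, and the optimal bias $h^*$ has non-negative **gaps** (Puterman, 1994):

$$\Delta(s,a):=g^*+h^*(s)-r(s,a)-p(s,a)h^*\ \ge\ 0.$$

The **cost** of a stretch of play is the sum of its gaps. By telescoping, however actions are chosen,

$$\Big|\,\mathbb E\Big[ng^*-\sum_{t=1}^nR_t\Big]-\mathbb E\Big[\sum_{t=1}^n\Delta(Z_t)\Big]\Big|\le\max h^*-\min h^*.\tag{3}$$

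Let $(W_t)$ be a finite Markov chain with kernel $P$, and let $f$ have long-run average zero from every initial state. The Poisson equation $f=u-Pu$ then has a solution, so $\sum_{t\le n}f(W_t)$ stays within a constant of a martingale with bounded increments. Hence

$$\mathbb E\Big[\sum_{t=1}^nf(W_t)\Big]=O(1)\quad\text{and}\quad\mathbb E\Big[\Big(\sum_{t=1}^nf(W_t)\Big)^2\Big]=O(n).\tag{4}$$

Two kinds of play are therefore cheap in a communicating model.

- **(C1)** Following a fixed optimal policy has expected cost $O(1)$, even if it is followed forever. Indeed, $\Delta(Z_t)$ has long-run average zero by (3), so (4) and monotone convergence apply.
- **(C2)** Playing uniformly until a given state is reached, or until every pair has been played, has expected duration and cost $O(1)$. This follows from irreducibility.

### 2.2 The ambient space and the regret lower bound

The learner knows a set $\mathcal M$ of models that contains the true one.

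**Assumption 1 (Product form).** *We have $\mathcal M=\prod_{z\in\mathcal Z}\mathcal M_z$, where each $\mathcal M_z$ is an arbitrary set of laws on $\mathcal Y$.*

The theorem of Boone (2025) concerns the case $\mathcal M_z=\{\mathrm{Ber}(r)\otimes p: r\in(0,1),\ p\in\mathcal P_z\}$, where $\mathcal P_z$ is a singleton or the whole simplex.

Let $M\in\mathcal M$ be communicating. A vector $\mu\in\mathbb R_+^{\mathcal Z}$ is an **invariant measure** if $\sum_a\mu(s,a)=\sum_z\mu(z)p(s|z)$ for all $s$. One example is the stationary law $\mu_u$ of the pairs under the uniform policy, which is positive everywhere.

A model $M'\in\mathcal M$ is **confusing** for $M$ if $M\ll M'$, the two models agree on $\mathcal Z^{**}(M)$, and no policy is optimal in both. Writing $I_\mu(M'):=\sum_z\mu(z)\,\mathrm{KL}(M(z)\|M'(z))$, define

$$K(M):=\inf\big\{\langle\mu,\Delta\rangle:\ \mu\text{ invariant, and }I_\mu(M')\ge1\text{ for all confusing }M'\big\}.\tag{5}$$

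**Theorem 1 (Boone and Maillard, 2025).** *Suppose that an algorithm has regret $o(T^\eta)$ for all $\eta>0$, all communicating models of $\mathcal M$ and all initial states. Then $\liminf_T\mathrm{Reg}(T)/\log T\ge K(M)$ on every communicating $M\in\mathcal M$.*

Theorem 1 explains why (2) is optimal. It is not used to prove (2).

## 3 Testing optimality over a finite horizon

In this section, we define valid tests and show that a cheap one exists for each communicating model.

### 3.1 Tolerating near-optimal policies

When several policies are tied, a small perturbation of the model can break the tie, so exact optimality cannot be certified in general. We only ask a test to certify that a policy is optimal in a nearby model.

**Definition 1 (Tolerated policies).** For a model $M$ and an integer $\ell\ge1$, let

$$\Pi_\ell(M):=\bigcup\big\{\Pi^*(M'):\ M'\ll M\text{ and }\|M'-M\|\le1/\ell\big\}.$$

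**Lemma 2.** *For every model $M$, we have $\Pi_\ell(M)=\Pi^*(M)$ for all large $\ell$.*

*Proof.* The sets $\Pi_\ell(M)$ are finite, decrease with $\ell$ and contain $\Pi^*(M)$. It is enough to show that a policy $\pi$ belonging to all of them is optimal in $M$.

Take models $M_\ell\ll M$ with $M_\ell\to M$ in which $\pi$ is optimal. For large $\ell$, the models $M_\ell$ and $M$ have the same supports, so each policy has the same recurrent classes in both. The stationary laws of these classes, and the probabilities of absorption into them, are bounded. They solve linear systems that converge to the corresponding systems for $M$, whose solutions are unique. They therefore converge, and so does the gain of each policy. The inequalities $g^\pi(M_\ell)\ge g^{\pi'}(M_\ell)$ pass to the limit. ∎

**Definition 2 (Valid tests).** A **test** $\theta$ of level $\ell$ plays for exactly $\ell^5$ steps. It draws each action from a law that depends on its own trajectory so far. It then outputs a set $\Gamma\subseteq\Pi$, which is a function of that trajectory. The test is **valid** if

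$$\mathbb P_s^{M',\theta}\big(\Gamma\not\subseteq\Pi_\ell(M')\big)\le e^{-\ell}\qquad\text{for all }M'\in\mathcal M\text{ and all initial states }s.\tag{6}$$

### 3.2 A cheap valid test for a known model

From now on, Assumption 1 holds, $M\in\mathcal M$ is a fixed communicating model, and $g^*,\Delta,\Pi^*,\mathcal Z^{**}$ refer to $M$.

**Lemma 3.** *Let $M'\gg M$ agree with $M$ on $\mathcal Z^{**}$. Every optimal policy of $M$ has gain $g^*$ in $M'$, from every state. If moreover $M'\in\mathcal M$ is not confusing, then $\Pi^*\subseteq\Pi^*(M')$.*

*Proof.* Let $\pi$ be optimal in $M$. Its recurrent classes use only optimal pairs, so they remain recurrent classes in $M'$, with average reward $g^*$. From every state, a path of positive probability under $\pi$ leads to one of them in $M$, hence also in $M'$. So $\pi$ has no other recurrent class in $M'$, and its gain there is $g^*$.

If $M'$ is not confusing, one of these policies is optimal in $M'$. They all have the same gain, so they all are. ∎

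The **loss** of a test of level $\ell$ is its expected cost in $M$, plus a penalty for each optimal policy that it omits:

$$\mathrm{Loss}_s(\theta):=\mathbb E_s^{M,\theta}\Big[\sum_{t=1}^{\ell^5}\Delta(Z_t)+\ell^{3/2}\,|\Pi^*\setminus\Gamma|\Big].\tag{7}$$

**Proposition 4 (Cheap tests exist).** *Let $\kappa>K(M)$. For all large $\ell$, some valid test $\theta$ of level $\ell$ satisfies $\mathrm{Loss}_s(\theta)\le\kappa\ell$ for all $s$.*

*Proof.* Take $\mu_0$ feasible in (5) with $\langle\mu_0,\Delta\rangle<\kappa$. For small enough $\alpha>0$, the invariant measure $\mu:=(1+\alpha)\mu_0+\alpha\mu_u$ satisfies

$$\mu>0,\qquad\langle\mu,\Delta\rangle<\kappa,\qquad I_\mu(M')\ge1+\alpha\ \text{ for all confusing }M'.\tag{8}$$

Put $w(z,y):=\mu(z)M(y|z)$ and $H:=-\sum w(z,y)\log M(y|z)$. Here and below, sums over $(z,y)$ run over the support of $w$. Fix $\gamma\in(0,1)$ such that $(1-\gamma)(1+\alpha)-2\gamma H\ge1$. The test has three stages.

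**(I)** Follow the policy $\sigma(a|s)\propto\mu(s,a)$ for $\lceil\ell\|\mu\|_1\rceil$ steps. Let $N(z,y)$ count the steps with pair $z$ and outcome $y$. Check that

$$|N(z,y)-\ell w(z,y)|\le\gamma\ell\, w(z,y)\qquad\text{for all }(z,y)\in\mathcal Z\times\mathcal Y.\tag{9}$$

**(II)** For each $z=(s,a)\in\mathcal Z^{**}$ in turn, play uniformly until $s$ is reached. Then follow an optimal policy of $M$ under which $z$ is recurrent, until it has played $z$ exactly $\ell^4$ times. Check that the frequency of each $y$ among these $\ell^4$ outcomes is within $1/(2\ell)$ of $M(y|z)$.

**(III)** Follow an optimal policy of $M$ for the remaining time.

The test stops after $\ell^5$ steps, whatever its stage. It outputs $\Pi^*$ if (I) and (II) were completed and all checks passed. Otherwise it outputs $\emptyset$.

**STEP 1.** *The loss is at most $\ell\langle\mu,\Delta\rangle+O(\sqrt\ell)$, hence at most $\kappa\ell$ for large $\ell$.*

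During (I) in the model $M$, the process $(Z_t,Y_t)$ is an irreducible chain on the support of $w$. Since $\mu$ is invariant, its stationary law is $w/\|\mu\|_1$. By (4),

$$\mathbb E[N(z,y)]=\ell w(z,y)+O(1),\qquad\mathbb E\big[(N(z,y)-\ell w(z,y))^2\big]=O(\ell).$$

So (I) has expected cost $\ell\langle\mu,\Delta\rangle+O(1)$. As $N$ vanishes outside the support of $w$, Chebyshev's inequality shows that (9) fails with probability $O(1/\ell)$.

Stages (II) and (III) have expected cost $O(1)$ by (C1) and (C2). Recurrent pairs have finite mean return times, so completing (I) and (II) takes $O(\ell^4)$ steps in expectation. By Markov's inequality, time runs out with probability $O(1/\ell)$. By Hoeffding's inequality, a check of (II) fails with probability $O(e^{-\ell^2/2})$. Altogether $\mathbb P(\Gamma\ne\Pi^*)=O(1/\ell)$, and the penalty in (7) is $O(\sqrt\ell)$.

**STEP 2.** *The test is valid.*

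Fix $M'\in\mathcal M$ and an initial state. The output $\emptyset$ is never an error. It is therefore enough to show that either the checks all pass with probability at most $e^{-\ell}$ in $M'$, or $\Pi^*\subseteq\Pi_\ell(M')$.

*Case (a): $I_\mu(M')\ge1+\alpha$, possibly infinite.* Let $\omega$ be a trajectory of stage (I) satisfying (9). It stays in the support of $w$, so $\mathbb P^M(\omega)>0$. With the convention $\log0=-\infty$,

$$\begin{aligned}
\log\frac{\mathbb P^{M'}(\omega)}{\mathbb P^{M}(\omega)}
&=\sum N(z,y)\log M'(y|z)-\sum N(z,y)\log M(y|z)\\
&\overset{(\dagger)}\le-(1-\gamma)\ell\,\big(I_\mu(M')+H\big)+(1+\gamma)\ell H\ \overset{(\ddagger)}\le\ -\ell,
\end{aligned}$$

where $(\dagger)$ uses (9), the non-positivity of the logarithms, and $\sum w(z,y)\log M'(y|z)=-I_\mu(M')-H$; and $(\ddagger)$ is the choice of $\gamma$. Summing over $\omega$, the check (9) passes with probability at most $e^{-\ell}$ in $M'$.

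*Case (b): $|M'(y|z)-M(y|z)|>1/\ell$ for some $z\in\mathcal Z^{**}$ and some $y$.* The outcomes recorded for $z$ in (II) can be realized as the first terms of an i.i.d. sequence with law $M'(z)$. For the check to pass, the frequency of $y$ among the first $\ell^4$ terms must deviate from its mean by more than $1/(2\ell)$, in a fixed direction. By Hoeffding's inequality, this has probability at most $e^{-\ell^2/2}\le e^{-\ell}$ when $\ell\ge2$.

*Case (c): neither (a) nor (b) holds.* Let $M''$ equal $M$ on $\mathcal Z^{**}$ and $M'$ elsewhere. By Assumption 1, $M''\in\mathcal M$. Since $I_\mu(M')$ is finite and $\mu>0$, we have $M\ll M'$, and so $M\ll M''\ll M'$.

We also have $I_\mu(M'')\le I_\mu(M')<1+\alpha$, so $M''$ is not confusing by (8). Lemma 3 gives $\Pi^*\subseteq\Pi^*(M'')$. Finally $\|M''-M'\|\le1/\ell$ because (b) fails, so $\Pi^*(M'')\subseteq\Pi_\ell(M')$. ∎

## 4 Selecting a cheap test from noisy data

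The test of Proposition 4 depends on $M$, so the learner cannot construct it. However, the set of valid tests depends only on $\mathcal M$, and the learner can optimize over that set. For any model $\hat M$, in $\mathcal M$ or not, define the **score** of a test of level $\ell$ by

$$J_s(\theta;\hat M):=\mathbb E_s^{\hat M,\theta}\Big[\sum_{t=1}^{\ell^5}R_t+\ell^{3/2}\,|\Gamma|\Big].\tag{10}$$

Let $\theta(\ell,s,\hat M)$ be a valid test of level $\ell$ that maximizes (10).

Such a test exists. A test consists of finitely many action laws and one of finitely many output maps, so the tests of level $\ell$ form a compact set. The score and the probabilities in (6) are continuous on this set. The valid tests thus form a compact subset, which is non-empty because always outputting $\emptyset$ is valid.

**Proposition 5 (The selected test is cheap).** *Let $\kappa>K(M)$. For all large $\ell$, all $s$, and all $\hat M$ with $\|\hat M-M\|\le\ell^{-10}$,*

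$$\mathrm{Loss}_s\big(\theta(\ell,s,\hat M)\big)\le\kappa\ell.$$

*Proof.* Let $\theta$ be any valid test of level $\ell$. Couple its runs in $M$ and $\hat M$ so that, while they agree, they separate with probability at most $|\mathcal Y|\ell^{-10}$ per step. The two trajectories then differ with probability at most $|\mathcal Y|\ell^{-5}$. The random variable in (10) lies in $[0,(1+|\Pi|)\ell^5]$, so

$$J_s(\theta;\hat M)=J_s(\theta;M)+O(1).$$

For large $\ell$, validity and Lemma 2 give $\mathbb E_s^{M,\theta}|\Gamma\setminus\Pi^*|\le|\Pi|e^{-\ell}$. Using $|\Gamma|=|\Pi^*|-|\Pi^*\setminus\Gamma|+|\Gamma\setminus\Pi^*|$ and (3), we obtain

$$J_s(\theta;\hat M)=\ell^5g^*+\ell^{3/2}|\Pi^*|-\mathrm{Loss}_s(\theta)+O(1),$$

uniformly over valid tests. A maximizer of the score therefore minimizes the loss up to $O(1)$. Apply Proposition 4 with some $\kappa'\in(K(M),\kappa)$, and note that $\kappa'\ell+O(1)\le\kappa\ell$ for large $\ell$. ∎

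## 5 `STE`, an algorithm that attains the lower bound

### 5.1 Description of `STE`

The algorithm works in rounds. Round $k$ uses the level $\ell_k:=\lceil\sqrt{\log(k+1)}\,\rceil$, which is non-decreasing, tends to infinity and is $o(\log k)$. Each deterministic policy $\pi$ carries an amount of **evidence** $X_k(\pi)$.

> **Algorithm 1: `STE` (Sweep, Test, Exploit)**
>
> Set $X_0(\pi):=0$ for all $\pi\in\Pi$. In rounds $k=1,2,\dots$:
>
> 1. **Sweep.** Play uniformly until every pair has been played in this round, and record the first outcome of each pair. Let $\hat M_k(z)$ be the empirical law of the $k$ outcomes recorded for $z$ so far.
> 2. **Test.** From the current state $s$, run $\theta(\ell_k,s,\hat M_k)$. Call its output $\Gamma_k$.
> 3. **Exploit.** For each $\pi\in\Pi$ in turn, set $X_k(\pi):=X_{k-1}(\pi)+\ell_k\mathbf 1(\pi\in\Gamma_k)-1$, and follow $\pi$ for $\lfloor e^{X_k(\pi)}\rfloor$ steps.

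The algorithm depends only on $\mathcal M$. In each round, $\hat M_k$ takes finitely many values, so the choice of a maximizer raises no measurability issue.

### 5.2 The regret of `STE`

**Theorem 6 (Asymptotic optimality).** *Under Assumption 1, for every communicating $M\in\mathcal M$ and every initial state, `STE` satisfies*

$$\mathrm{Reg}(T)\le K(M)\log T+o(\log T)\qquad\text{as }T\to\infty.$$

*Proof.* We may assume that $K(M)<\infty$. Fix $\kappa>K(M)$, $\eta\in(0,1)$ and $\pi^*\in\Pi^*$. By (C2), every round ends almost surely.

Let $\mathcal F_k$ be generated by the history up to the end of the $k$-th sweep, and let $B_k:=\{\|\hat M_k-M\|>\ell_k^{-10}\}\in\mathcal F_k$. By the strong Markov property, the outcomes recorded for a pair $z$ in successive sweeps are i.i.d. with law $M(z)$. Hoeffding's inequality gives

$$\sum_k\ell_k^5\,\mathbb P(B_k)\le2|\mathcal Z||\mathcal Y|\sum_k\ell_k^5\exp\big(-2k\ell_k^{-20}\big)<\infty.\tag{11}$$

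Choose $k_0$ such that Lemma 2 and Proposition 5 apply at level $\ell_k$ for all $k\ge k_0$. Let $C_k$ be the cost of the $k$-th test. For $k\ge k_0$ and outside $B_k$, Proposition 5 bounds both terms of the loss:

$$\mathbb E[C_k\mid\mathcal F_k]\le\kappa\ell_k\qquad\text{and}\qquad\mathbb P(\pi^*\notin\Gamma_k\mid\mathcal F_k)\le\kappa/\sqrt{\ell_k}.\tag{12}$$

Let $\tau$ be the round containing step $T$. Then $\tau\le T$, and the event $\{\tau\ge k\}$ is determined before round $k$ begins. We compare both the regret and $\log T$ to

$$L:=\mathbb E\Big[\sum_{k=1}^\tau\ell_k\Big]=\sum_{k=1}^T\ell_k\,\mathbb P(\tau\ge k).$$

**STEP 1.** *The expected total time spent exploiting non-optimal policies is finite.*

Let $\pi\in\Pi\setminus\Pi^*$ and $k\ge k_0$. The $k$-th test is valid however poor $\hat M_k$ is. By Lemma 2, $\mathbb P(\pi\in\Gamma_k\mid\mathcal F_k)\le e^{-\ell_k}$, so

$$\mathbb E\big[e^{X_k(\pi)}\mid\mathcal F_k\big]\le e^{X_{k-1}(\pi)-1}\big(1+e^{\ell_k}e^{-\ell_k}\big)=\tfrac2e\,e^{X_{k-1}(\pi)}.$$

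The evidence is bounded before round $k_0$, and $2/e<1$. Hence $\sum_k\mathbb E[e^{X_k(\pi)}]<\infty$.

**STEP 2.** *We have $\mathrm{Reg}(T)\le(\kappa+\eta)L+O(1)$.*

Since gaps are non-negative, (3) bounds the regret by the expected cost of the complete rounds $1,\dots,\tau$, plus $O(1)$. This cost has three parts.

- Exploiting non-optimal policies contributes $O(1)$ by STEP 1.
- Given the history before round $k$, its sweep and its runs of optimal policies have expected cost $O(1)$, by (C1) and (C2). This is at most $\eta\ell_k$ for large $k$, so they contribute at most $\eta L+O(1)$.
- For $k\ge k_0$, (12) gives $\mathbb E[C_k\mid\mathcal F_k]\le\kappa\ell_k+\|\Delta\|_\infty\ell_k^5\mathbf 1(B_k)$. By (11), the tests contribute at most $\kappa L+O(1)$.

**STEP 3.** *We have $(1-\eta)L\le\log T+\ell_T+O(1)$.*

If $\tau\ge2$, round $\tau-1$ ended before step $T$, so $\lfloor e^{X_{\tau-1}(\pi^*)}\rfloor\le T-1$. Thus $X_{\tau-1}(\pi^*)\le\log T$, which also holds if $\tau=1$. Since $\ell_\tau\le\ell_T$, it follows that $X_\tau(\pi^*)\le\log T+\ell_T$.

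On the other hand, (12) gives, for all large $k$,

$$\begin{aligned}
\mathbb E\big[X_k(\pi^*)-X_{k-1}(\pi^*)\mid\mathcal F_k\big]
&\ge\ell_k-\kappa\sqrt{\ell_k}-1-\ell_k\mathbf 1(B_k)\\
&\ge(1-\eta)\ell_k-\ell_k\mathbf 1(B_k).
\end{aligned}$$

Multiply by $\mathbf 1(\tau\ge k)$, take expectations and sum over $k\le T$. The finitely many early rounds contribute $O(1)$, and so do the events $B_k$ by (11). We get $\mathbb E[X_\tau(\pi^*)]\ge(1-\eta)L-O(1)$, which proves the claim.

Since $\ell_T=o(\log T)$, STEPS 2 and 3 yield

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\frac{\kappa+\eta}{1-\eta}.$$

The algorithm depends on neither $\kappa$ nor $\eta$, so we may let $\kappa\downarrow K(M)$ and $\eta\downarrow0$. ∎

The constant $K(M)$ is always finite (Appendix A). So `STE` satisfies the hypothesis of Theorem 1, and its regret is exactly $K(M)\log T+o(\log T)$.

## 6 Open directions

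**Practical algorithms.** Maximizing (10) is a search over decision trees of depth $\ell^5$, and the proof gives no useful finite-time bound. However, Section 5 uses only the validity of the tests and the two bounds in (12). Any tractable family of tests with these properties could replace the search.

**Structured spaces.** Assumption 1 is used once, to place the spliced model $M''$ in $\mathcal M$ in case (c) of Proposition 4. Extending the proof to spaces that couple different pairs only requires a substitute for that case.

## Appendix A. Finiteness of the lower bound

This fact is known (Boone, 2025) and is not needed for Theorem 6. We prove it under our assumptions to justify the remark that ends Section 5.

**Proposition A.1.** *For every communicating $M\in\mathcal M$, we have $K(M)<\infty$.*

*Proof.* Consider the finitely many recurrent classes of deterministic policies in $M$. A class with average reward $g^*$ uses only optimal pairs, because following it on its states and playing uniformly elsewhere is an optimal policy. All other classes have average reward at most $g^*-\beta$, for some $\beta>0$.

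Adding $\beta$ to the mean rewards outside $\mathcal Z^{**}$ therefore leaves the optimal gain unchanged. The gaps of this modified process are non-negative, so its optimal bias $u$ satisfies

$$r(z)+p(z)u\le g^*+u(s)-\beta\,\mathbf 1(z\notin\mathcal Z^{**})\qquad\text{for all }z=(s,a).$$

Let $M'\gg M$ agree with $M$ on $\mathcal Z^{**}$. If $\|M'-M\|$ is small enough, then $r'(z)+p'(z)u\le g^*+u(s)$ for all $z=(s,a)$. By telescoping, no policy has gain above $g^*$ in $M'$. By Lemma 3, the optimal policies of $M$ are then optimal in $M'$, so $M'$ is not confusing.

Confusing models are thus bounded away from $M$. By Pinsker's inequality, $I_{\mu_u}$ has a positive lower bound on them, and a large multiple of $\mu_u$ is feasible in (5). ∎
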